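\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\FN}{\ell^{\mathrm{FN}}}
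\newcommand{\FP}{\ell^{\mathrm{FP}}}

\title{\textbf{The Critical Price of a Challenge in Card Payment Networks}\\
\vspace{0.25em}
\large Logarithmic, Cube-Root, and Linear Regret Under Unknown Censorship and Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A card authorization system can approve a transaction, decline it, or challenge the cardholder at a fixed cost. It learns from delayed, censored and corrupted reports, and receives no report after a decline. If the censorship and corruption rates are known only to lie in a range, different fraud rates produce identical reports, and a system that only approves or declines generally has linear regret. We ask how cheap a challenge must be to restore learning.

The answer is a critical price $c^\star$, given by two linear programs. With unit error costs and censorship anywhere in $[\gamma_-,\gamma_+]$, it equals $\frac12(1-\gamma_+)/(1-\gamma_-)$. In this example, as the horizon $T$ grows, the minimax regret against $N$ approve/decline policies and an adaptive adversary has order $N\log T/(c^\star-c)$ at a price $c<c^\star$. It has order $N^{2/3}T^{1/3}$ at $c=c^\star$, and order $(c-c^\star)^2T$ at $c>c^\star$. Regret is measured on the true outcomes, about which nothing is assumed.

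More generally, for every polyhedral model of reporting uncertainty we determine the minimax regret up to constants that are uniform in $N$, in $T$, and in the price as it crosses $c^\star$. To our knowledge the result is new even for exact labels. There, a challenge reduces the regret of adversarial apple tasting from $\sqrt{T\log N}$ to $N\log(eT/N^2)$ for $N\le\sqrt T$.
\end{abstract}

\section{Introduction}

Dhama \cite{dhama2026} models card authorization as online learning with three actions: approve, challenge and decline. Feedback is delayed, censored by issuers, corrupted by disputes, and absent after a decline. That paper argues for a regret floor of order at least $\sqrt{T\log N}$, inflated by the impairment rates. Two features of its model play only a small part in that bound:
\begin{enumerate}[label=(\roman*)]
\item \textbf{The price of a challenge:} it does not depend on whether the transaction is fraudulent. The bound uses this action only in counting $K=3$ actions.
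\item \textbf{Variation in reporting:} censorship and corruption change with the issuer and the transaction. The bound treats them as a loss of signal, but unknown variation also creates bias.
\end{enumerate}
Bias does not vanish with more data. On the other hand, a challenge is the one action whose loss is known without any report. This suggests the following question.

\begin{quote}
\emph{When reporting rates are unknown, how cheap must a challenge be for a network to match the best approve/decline policy on the true outcomes, and what is the regret at each price?}
\end{quote}

\subsection{Why a fixed fallback is not enough}

Challenging every transaction gives linear regret whenever some policy is accurate enough. Nor can the learner estimate a fraud rate for each context and challenge the doubtful ones, because the outcomes are adversarial and contexts need not repeat. Our algorithm instead challenges at a rate tied to the disagreement among the policies. The saving on these rounds pays for both the bias and the variance of the reports.

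\subsection{Main contributions}

\paragraph{1. An exact threshold.}
Sublinear regret is possible exactly when challenging is optimal at every fraud rate that the reports can confuse with the break-even rate. This condition reads $c\le c^\star$.

\paragraph{2. The minimax regret across the threshold.}
Theorem~\ref{thm:main} gives matching upper and lower bounds for all $N$ and $T$. It covers the logarithmic, cube-root and linear phases, the crossovers between them, and the transition to a square-root rate for large classes.

\paragraph{3. Consequences for issuer networks.}
We compute $c^\star$ in closed form for two natural reporting models. We also show that a network of identified issuers has, up to constants, the regret of its hardest issuer.

\subsection{Roadmap}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the theorem, with two calculations deferred to the appendix. Section~\ref{sec:hetero} treats several issuers. Sections~\ref{sec:implications}--\ref{sec:conclusion} discuss consequences and limitations.

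\section{Related Work}
\label{sec:related}

\paragraph{Prediction with abstention.}
A challenge is a reject option in the sense of Chow \cite{chow1970}. The closest result is that of Neu and Zhivotovskiy \cite{neu2020}, which follows a batch result of \cite{bousquet2021}. With unit error costs and every label observed exactly, they obtain the optimal regret $\min\{\log N/(1-2c),\sqrt{T\log N}\}$ against experts that never abstain. We use their benchmark and their idea of abstaining in proportion to the weight of the minority. Other feedback and cost models for online abstention appear in \cite{cortes2018,gangrade2021,montasser2026}.

\paragraph{Apple tasting.}
Learning with no feedback after a decline is the apple tasting problem of \cite{helmbold2000}. Raman et al.\ \cite{raman2024} give an agnostic bound of order $\sqrt{T\log N}$ for $N$ experts. This rate is optimal without a challenge, as it already is under full information.

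\paragraph{Unknown label noise.}
Wu, Grama and Szpankowski \cite{wu2023}, extending \cite{bendavid2009}, let an adversary choose each observation law from a known convex set. We adopt that noise model. Their guarantees require the true labels to be realizable by the class, whereas ours are arbitrary. Resler and Mansour \cite{resler2019} treat adversarial losses with constant or randomly drawn noise rates. The fraud rates compatible with a report law form an identified set in the sense of Manski \cite{manski2003}.

\paragraph{Partial monitoring.}
When outcomes cannot be identified, Rustichini \cite{rustichini1999} weakens the benchmark to a worst case over the outcomes compatible with the signals. We keep the true losses of the policies. For fixed $N$, sublinear regret is then a question of approachability under partial monitoring, for which Perchet \cite{perchet2011} gives a general criterion. Our threshold is a condition of that kind. The general rates of Kwon and Perchet \cite{kwon2017} correspond to regret $T^{2/3}$, or $\sqrt T$ when signals do not depend on the action.

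\paragraph{Positioning of this paper.}
Our contribution is the explicit threshold and the sharp rates on both sides of it and at it. Several tools are borrowed. The algorithm uses a separable regularizer, as in \cite{audibert2009}, and handles delay by interleaving, as in \cite{weinberger2002}. The logarithmic lower bound is a change of measure in the style of \cite{lai1985}. For large classes we adapt the grouped experts of Ito \cite{ito2024} and the refreshed advice of Chase, Ito and Mehalel \cite{chase2025}.

\section{The Card Authorization Problem Under Uncertain Reporting}
\label{sec:model}

\subsection{Actions and per-round loss}

A transaction has a latent outcome $y\in\{0,1\}$, where $1$ means fraud. Approving ($\sA$) costs $\FN y$, declining ($\sD$) costs $\FP(1-y)$, and challenging costs $c$. Here $\FN,\FP\in(0,1]$. The break-even fraud rate, and the expected loss of $\sA$ or $\sD$ at that rate, are
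\[
\mu:=\frac{\FP}{\FN+\FP},\qquad \bar c:=\mu\FN=(1-\mu)\FP\le\tfrac12 .
\]
Approving with probability $\mu$ and otherwise declining costs $\bar c$ for either outcome. The prices of interest are therefore those below $\bar c$.

\subsection{Delayed, censored and corrupted reports}

A transaction that is not declined produces a report $Z$ in a finite set $\cZ$ after a dispute window of $d\ge0$ rounds. One value of $Z$ may mean that nothing was filed in time. A declined transaction produces no report.

\begin{definition}[Reporting model]
A reporting model is a pair $\cQ_0,\cQ_1$ of nonempty polytopes of distributions on $\cZ$, known to the learner. A joint law $W$ of $(y,Z)$ is \emph{admissible} if the law of $Z$ given $y$ lies in $\cQ_y$. The admissible laws form a polytope $\cW$. Two of them are \emph{confusable}, written $W\sim W'$, if they give $Z$ the same law.
\end{definition}

Known impairment rates correspond to singletons $\cQ_y$. Unknown rates that vary across transactions can be correlated with the outcome, which is why the two conditional laws are chosen separately.

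Write $\ell_a(W)$ for the expected loss of a pure or mixed action $a$. For $s\in\{\sA,\sD\}$, let $\bar s$ be the other of these two actions, and put $\mu_\sD=\mu$ and $\mu_\sA=1-\mu$. Since $\mu\ell_\sA+(1-\mu)\ell_\sD=\bar c$ on $\cW$, we have
\begin{equation}\label{eq:identity}
\ell_s=\bar c+\mu_s(\ell_s-\ell_{\bar s}),\qquad\text{and}\qquad \ell_s\le\bar c\ \Longrightarrow\ \ell_{\bar s}\ge\bar c .
\end{equation}

\subsection{Transaction stream and regret}

There are $N\ge2$ policies, each of which approves or declines. We identify a context with the set $x\subseteq[N]$ of policies that approve it. Thus $\pi_i(x)=\sA$ if $i\in x$, and $\pi_i(x)=\sD$ otherwise. Every class of $N$ such policies embeds in this one.

In round $t$, an adversary who knows the past and may randomize chooses $x_t$ and $W_t\in\cW$. The learner sees $x_t$ and draws an action $a_t$. The pair $(y_t,Z_t)\sim W_t$ is drawn independently of that action. Unless $a_t=\sD$, the learner receives $Z_t$ at the end of round $t+d$. The law $W_t$ may fix $y_t$, so all outcome sequences are allowed. As in \cite{dhama2026}, regret compares expected losses:
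\[
\Reg_T:=\max_{i\in[N]}\E\sum_{t=1}^T\bigl[\ell_{a_t}(W_t)-\ell_{\pi_i(x_t)}(W_t)\bigr],
\qquad
\Reg_T^\star:=\inf_{\text{learner}}\ \sup_{\text{adversary}}\Reg_T .
\]

\subsection{The critical price}

\begin{definition}[Critical price]\label{def:critical}
For $s\in\{\sA,\sD\}$, let
\[
c_s:=\min\bigl\{\ell_s(W'):\ W,W'\in\cW,\ W\sim W',\ W(y=1)=\mu\bigr\}.
\]
The critical price is $c^\star:=\min\{c_\sA,c_\sD\}$.
\end{definition}

In words, $c_s$ is the smallest loss that action $s$ can have when the reports are consistent with break-even. Each $c_s$ is the value of a linear program and lies in $[0,\bar c]$.

\section{Main Result: The Minimax Regret Across the Critical Price}
\label{sec:main}

\subsection{Regularity assumption}

\begin{assumption}[Non-degenerate price]\label{as:price}
For a fixed $\zeta>0$, we have $\zeta\le c\le\bar c-\zeta$.
\end{assumption}

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, and $C$ denotes a constant that may change from line to line. These constants depend only on $\zeta,\FN,\FP,\cQ_0,\cQ_1$ and $d$. They do not depend on $N$, $T$ or $c$.

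\subsection{Matching bounds}

\begin{theorem}[Minimax regret under uncertain reporting]\label{thm:main}
Under Assumption~\ref{as:price}, put
\[
\beta:=(c-c^\star)_+,\qquad \kappa:=(c_\sD-c)_+,\qquad z:=\max\{\kappa\sqrt T,\ T^{1/4}\}.
\]
For all $N\ge2$ and $T\ge1$,
\[
\Reg_T^\star\ \asymp\ \beta^2T+\min\{T,F\},
\]
where
\[
F:=\begin{dcases}
\frac N\kappa\,\log\Bigl(e\min\Bigl\{\frac{\kappa^3T}{N},\frac{\kappa^2T}{N^2}\Bigr\}\Bigr)&\text{if }N<z\text{ and }\kappa^3T>N,\\
N^{2/3}T^{1/3}&\text{if }N<z\text{ and }\kappa^3T\le N,\\
\sqrt{T\log(eN/z)}&\text{if }N\ge z.
\end{dcases}
\]
\end{theorem}

\begin{remark}[Interpretation]
For fixed $N$ and $c$ and all large $T$, there are three phases.
\begin{center}
\begin{tabular}{ll}
\toprule
Price & Order of $\Reg_T^\star$\\
\midrule
$c<c^\star$, or $c=c_\sA<c_\sD$ & $N\log T/(c_\sD-c)$\\
$c=c_\sD\le c_\sA$ & $N^{2/3}T^{1/3}$\\
$c>c^\star$ & $(c-c^\star)^2\,T$\\
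\bottomrule
\end{tabular}
\end{center}
The two linear programs play different roles because only a decline suppresses the report. If $c\le c^\star$, the regret is also $O(\sqrt{T\log N})$ for all $N$ and $T$. Finally, $\Reg_T^\star$ is nondecreasing in $c$. So if $c^\star<\bar c$, regret is linear at every price above $c^\star$, and also when no challenge is available.
\end{remark}

\begin{remark}[Known rates]
If $\cQ_0$ and $\cQ_1$ are distinct singletons, then $c_\sA=c_\sD=\bar c$ and $\kappa\ge\zeta$. The regret has order $N\log(eT/N^2)$ for $N\le\sqrt T$, and $\min\{T,\sqrt{T\log(eN^2/T)}\}$ for $N\ge\sqrt T$. With exact labels and full feedback, it is bounded in $T$ \cite{neu2020}. In that setting the growth in $T$ is therefore due entirely to the missing outcomes of declined transactions.
\end{remark}

The first two cases of $F$ have a common form. If $N<z$, set
\begin{equation}\label{eq:small}
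\Delta_0:=\max\{\kappa,(N/T)^{1/3}\},\qquad
\Lambda_0:=\min\Bigl\{\frac{\Delta_0^3T}{N},\frac{\Delta_0^2T}{N^2}\Bigr\}.
\end{equation}
Then $\Delta_0\le1$, because $z\le\sqrt T$. Also $\Lambda_0\ge1$, because each of $N<\kappa\sqrt T$ and $N<T^{1/4}$ implies $\Delta_0^2T\ge N^2$. In both cases $F=(N/\Delta_0)\log(e\Lambda_0)$.

\subsection{Proof intuition}

\paragraph{Step 1: Challenges pay for bias.}
Unbiased estimates of regret need not exist. Duality supplies estimates that overstate the regret to every policy. When $c\le c^\star$, challenges save enough to cover the overstatement.

\paragraph{Step 2: The remaining saving pays for variance.}
Suppose the approving policies have small total weight $p$. The saving left over has order $\kappa p+p^2$, and a report arrives with probability of order $p$. This supports a learning rate of order $\kappa w+w^2$ for a policy of weight $w$. The linear term leads to $\log T$. When $\kappa=0$, the quadratic term leads to $T^{1/3}$.

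\paragraph{Step 3: The adversary limits the gain from challenging.}
In the hard instances a challenge can beat every policy, so regret can be negative. The adversary therefore ends an attack once it has been probed a prescribed number of times.

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}

Regret is always at most $T$. If $c^\star=0$, then $\beta\ge\zeta$ and this suffices. Assume from now on that $c^\star>0$.

\begin{lemma}[Dual certificate]\label{lem:dual}
For each $s\in\{\sA,\sD\}$ there are $f:\cZ\to\R$ and $k>0$, independent of $c$, such that
\[
\ell_s(W)-\ell_{\bar s}(W)\ \le\ \E_Wf(Z)\ \le\ k\,(\ell_s(W)-c_s)\qquad\text{for all }W\in\cW .
\]
\end{lemma}

\begin{proof}
The constraint $W(y=1)=\mu$ is equivalent to $\ell_s(W)=\ell_{\bar s}(W)$. Linear programming duality in Definition~\ref{def:critical} gives multipliers $\varphi\in\R^{\cZ}$ and $\vartheta\in\R$ such that
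\[
\bigl[\ell_s(W')-\E_{W'}\varphi\bigr]+\bigl[\E_W\varphi-\vartheta(\ell_s(W)-\ell_{\bar s}(W))\bigr]\ge c_s
\qquad\text{for all }W,W'\in\cW .
\]
Add a constant to $\varphi$ so that the second bracket has minimum zero. Then
$\vartheta(\ell_s-\ell_{\bar s})\le\E_W\varphi\le\ell_s-c_s$ on $\cW$.
Take a law $W$ under which $s$ is always correct. This gives $-\vartheta\ell_{\bar s}(W)\le-c_s<0$, so $\vartheta>0$. Set $f=\varphi/\vartheta$ and $k=1/\vartheta$.
\end{proof}

Define $h(p):=p(\kappa+p)(1-p)^2$.

\begin{lemma}[One round]\label{lem:round}
For every $p\in[0,1]$ there are a mixed action $q$, a function $X:\cZ\to\R$ and a number $\sigma$ such that, for all $W\in\cW$,
\begin{equation}\label{eq:round}
\ell_q(W)-\ell_\sA(W)\le(1-p)\,\E_WX-\sigma,\qquad
\ell_q(W)-\ell_\sD(W)\le-p\,\E_WX-\sigma .
\end{equation}
Moreover, $|X|\le C$, \ $1-q(\sD)\ge p/C$, \ and $\sigma\ge h(p)/C-C\beta^2$.
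\end{lemma}

\begin{proof}
Fix $s$ and take $f,k$ from Lemma~\ref{lem:dual}. Let $u=p$ if $s=\sD$, and $u=1-p$ if $s=\sA$. Put
\[
\lambda:=\frac1{1-u+k\mu_su},\qquad \alpha:=k\lambda u,\qquad u_s:=\frac1{1+k(1-\mu_s)}\in(0,1).
\]
Then $\lambda\asymp1$, $\alpha\asymp u$ and $1-\alpha\mu_s=(1-u)\lambda$. Also $\alpha\le1$ for $u\le u_s$, with equality at $u_s$.

Suppose $u\le u_s$. Let $q$ challenge with probability $\alpha$ and otherwise play $s$. By Lemma~\ref{lem:dual} and \eqref{eq:identity},
\begin{align*}
\ell_q-\ell_s&=-\alpha(\ell_s-c)\le-u\lambda\,\E_Wf-\alpha(c_s-c),\\
\ell_q-\ell_{\bar s}&=(1-\alpha\mu_s)(\ell_s-\ell_{\bar s})-\alpha(\bar c-c)\le(1-u)\lambda\,\E_Wf-\alpha(\bar c-c).
\end{align*}
Set
\[
Y:=\lambda f-\alpha(\bar c-c_s),\qquad \sigma:=\alpha\bigl[u(\bar c-c)+(1-u)(c_s-c)\bigr].
\]
The two right-hand sides equal $-u\E_WY-\sigma$ and $(1-u)\E_WY-\sigma$. Hence \eqref{eq:round} holds with $X=Y$ for $s=\sD$ and with $X=-Y$ for $s=\sA$.

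We have $\bar c-c\ge\zeta$, $1-u\ge1-u_s$ and $c_s-c\ge(c_s-c)_+-\beta$. Therefore
\[
\sigma\ge\bigl(u^2+u(c_s-c)_+\bigr)/C-C\beta u .
\]
By the AM--GM inequality, and after enlarging $C$, the last term can be replaced by $-C\beta^2$. For either $s$ we have $u^2+u(c_s-c)_+\ge h(p)/2$, which gives the bound on $\sigma$. The probability of not declining is $\alpha\asymp p$ for $s=\sD$, and $1$ for $s=\sA$.

It remains to treat $u_\sD<p<1-u_\sA$, if this interval is nonempty. At both endpoints the construction challenges with probability one and has $\sigma\ge1/C-C\beta^2$. For that action, the substitution $\xi=p(1-p)X-p\sigma$ makes \eqref{eq:round} equivalent to
\[
p\,(c-\ell_\sA(W))\le\E_W\xi,\qquad (1-p)(c-\ell_\sD(W))\le-\E_W\xi-\sigma .
\]
These inequalities are affine in $(p,\xi,\sigma)$, so we may interpolate linearly between the endpoints. The resulting $X$ is bounded, because $p$ is bounded away from $0$ and $1$. The bound on $\sigma$ persists because $h\le2$.
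\end{proof}

\paragraph{The algorithm.}
First let $d=0$. For parameters $\nu\in(0,1]$ and $\eta>0$, define
\[
g(u):=u(\kappa u+u^2+\nu),\qquad
\Psi(w):=\sum_{i=1}^N\int_0^1\frac{\min\{w_i,u\}}{g(u)}\,du,\qquad
\Phi(S):=\max_{w}\Bigl\{\langle w,S\rangle+\frac{\Psi(w)}\eta\Bigr\}.
\]
The maximum is over probability vectors on $[N]$. The function $\Psi$ is strictly concave, and
\begin{equation}\label{eq:range}
0\le\Psi(w)\le I(\nu):=\int_0^1\frac{\min\{N,1/u\}}{\kappa u+u^2+\nu}\,du .
\end{equation}
Start with $S_0=0$. In round $t$, do the following.
\begin{enumerate}
\item Let $w_t$ attain $\Phi(S_{t-1})$, and let $p_t=\sum_{i\in x_t}w_{t,i}$. Take $q_t,X_t,\sigma_t$ from Lemma~\ref{lem:round} at $p_t$.
\item Challenge with probability $\nu$, and otherwise draw from $q_t$. Let $o_t$ be the resulting probability of not declining. Note that $o_t\gtrsim p_t+\nu$.
\item Set $\hat X_t=X_t(Z_t)\1\{a_t\ne\sD\}/o_t$ and $S_{t,i}=S_{t-1,i}+\hat X_t(\1\{i\in x_t\}-p_t)$.
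\end{enumerate}

The next two lemmas are proved in the appendix.

\begin{lemma}[Stability]\label{lem:stable}
If $w$ attains $\Phi(S)$ and $8\eta|v_i|g(w_i)\le w_i$ for all $i$, then
\[
\Phi(S+v)\le\Phi(S)+\langle w,v\rangle+4\eta\sum_ig(w_i)v_i^2 .
\]
\end{lemma}

\begin{lemma}[Tuning]\label{lem:tune}
If $F\le T$, then $I(\nu)+\nu T\lesssim F$ for some $\nu\in(0,1]$.
\end{lemma}

\paragraph{Putting the pieces together.}
Let $\E_t$ condition on the past and on $(x_t,W_t)$. Then $\E_t\hat X_t=\E_{W_t}X_t$, $|\hat X_t|\le C/o_t$ and $\E_t\hat X_t^2\le C/o_t$. Forced challenges cost at most $\nu$ per round. By \eqref{eq:round}, the regret to policy $i$ is at most $\nu T+\E S_{T,i}-\E\sum_t\sigma_t$. Since $S_{T,i}\le\Phi(S_T)$ and $\Phi(0)\le I(\nu)/\eta$ by \eqref{eq:range},
\begin{equation}\label{eq:master}
\Reg_T\le\nu T+\frac{I(\nu)}\eta+\E\sum_{t=1}^T\bigl[\Phi(S_t)-\Phi(S_{t-1})-\sigma_t\bigr].
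\end{equation}

Let $v=\hat X_t\1_{x_t}$ if $p_t\le1/2$, and $v=-\hat X_t\1_{[N]\setminus x_t}$ otherwise. In both cases $S_t=S_{t-1}+v-\langle w_t,v\rangle\1$, so
\[
\Phi(S_t)=\Phi(S_{t-1}+v)-\langle w_t,v\rangle .
\]
If $p_t\le1/2$, each $i\in x_t$ satisfies $g(w_{t,i})/w_{t,i}\le\kappa p_t+p_t^2+\nu\lesssim o_t$. Hence $|v_i|g(w_{t,i})\lesssim w_{t,i}$, and
\[
\E_t\sum_ig(w_{t,i})v_i^2\lesssim\frac{p_t(\kappa p_t+p_t^2+\nu)}{o_t}\lesssim h(p_t)+\nu .
\]
If $p_t>1/2$, then $o_t\gtrsim1$. Again $|v_i|g(w_{t,i})\lesssim w_{t,i}$, and
\[
\E_t\sum_ig(w_{t,i})v_i^2\lesssim g(1-p_t)\le2(1-p_t)^2+\nu\lesssim h(p_t)+\nu .
\]
For a sufficiently small constant $\eta$, Lemma~\ref{lem:stable} applies. Each summand in \eqref{eq:master} then has conditional expectation at most
\[
C\eta\,(h(p_t)+\nu)-h(p_t)/C+C\beta^2\le\nu+C\beta^2 .
\]
Thus $\Reg_T\lesssim I(\nu)+\nu T+\beta^2T$, and Lemma~\ref{lem:tune} gives the claim for $d=0$.

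The same bound holds for a run of fewer than $T$ rounds. For $d>0$, run $d+1$ copies in rotation. Each copy receives its report before its next turn, so the bound grows by at most a factor $d+1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}

Earlier reports can only help, so take $d=0$. It suffices to prove separately that $\Reg_T^\star\gtrsim\beta^2T$ and $\Reg_T^\star\gtrsim\min\{T,F\}$. In each argument we fix a learner and write $R$ for its worst-case regret at the horizon under consideration.

\paragraph{The linear term.}
Suppose $\beta>0$. Choose $s$ with $c_s=c^\star$, and let $(W,W')$ attain the minimum defining $c_s$. Let $U$ be $W$ conditioned on the outcome for which $s$ is wrong. With $\epsilon=\beta/2$, the laws
\[
V=(1-\epsilon)W+\epsilon U,\qquad V'=(1-\epsilon)W'+\epsilon U
\]
are admissible and confusable. Under $V$ we have $\ell_s-\ell_{\bar s}\ge\epsilon\bar c$. Under $V'$ we have $\ell_s\le c^\star+\epsilon=c-\epsilon$, so by \eqref{eq:identity} action $s$ beats both other actions by at least $\epsilon$.

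Present the context $\{1\}$ in every round, using either $V$ throughout or $V'$ throughout. The expected number $m$ of actions other than $s$ is the same in both cases. Hence $R\ge\epsilon m$ and $R\ge\epsilon\bar cT-2m$. Together these give $R\ge\epsilon^2\bar cT/3=\bar c\beta^2T/12$.

\paragraph{Three transaction types.}
Let $(W^\circ,W^\bullet)$ attain $c_\sD$, so that $W^\circ$ has fraud rate $\mu$ and $\ell_\sD(W^\bullet)=c_\sD$. Let $P^\circ$ be their common report law. Let $W^1$ be $W^\circ$ conditioned on fraud, with report law $P^1\le P^\circ/\mu$. Write $P_\theta=(1-\theta)P^\circ+\theta P^1$. Given $\Delta\in(0,1]$ with $\Delta\ge\kappa$, define
\[
\epsilon=\frac{\mu\Delta}2,\qquad
1-\delta=\frac c{c+\kappa}\Bigl(1-\frac\Delta2\Bigr),\qquad
b=1+\Bigl\lceil\frac2\zeta\Bigr\rceil,\qquad
\delta'=\delta+\frac{\delta+\epsilon}{b-1}.
\]
Since $\zeta\le c\le c+\kappa\le1/2$, we have $1-\delta\ge\zeta$, $\delta\lesssim\Delta$ and $\delta'\le1$. Set
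\[
H=(1+\epsilon)W^\circ-\epsilon W^1,\qquad
B=(1-\delta)W^\bullet+\delta W^1,\qquad
L=(1-\delta')W^\bullet+\delta'W^1 .
\]
The laws $B$ and $L$ are admissible by convexity. So is $H$, which has the conditional report laws of $W^\circ$ and fraud rate $(1+\epsilon)\mu-\epsilon\ge0$. Their report laws are $P_H=P_{-\epsilon}$, $P_B=P_\delta$ and $P_L=P_{\delta'}$. We use four properties.
\begin{enumerate}[label=(\alph*)]
\item Under $H$, approving beats declining by $\epsilon\FN=\bar c\Delta/2$.
\item Under $B$ and $L$ we have $\ell_\sD\le(1-\delta)c_\sD\le c(1-\Delta/2)$. By \eqref{eq:identity}, declining beats both other actions by at least $c\Delta/2$.
\item $P_B=\frac1bP_H+\frac{b-1}bP_L$.
\item We have $P_H\ge P^\circ/2$, $P_B\ge\zeta P^\circ$ and $|P_H-P_B|\le C\Delta P^\circ$. So the $\chi^2$ and KL divergences between $P_H$ and $P_B$, in either order, are at most $C\Delta^2$.
\end{enumerate}

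An \emph{idle} round has context $\emptyset$ and law $W^1$, so every policy has zero loss. A \emph{probe} is an action other than decline in a round that is not idle. In both constructions below, policy $N$ never approves, and the null environment $\Prob_0$ uses $B$ in every round that is not idle. By (b),
\begin{equation}\label{eq:null}
R\ge\tfrac12c\Delta\;\E_0[\text{number of probes}].
\end{equation}
An alternative $\Prob_j$ uses $H$ exactly when policy $j$ approves, and otherwise uses $B$, $L$ or an idle round. It allows at most $m$ probes in $H$-rounds. A probe has regret at least $-1$, so (a) and (b) give
\begin{equation}\label{eq:alt}
R\ge\tfrac12\bar c\Delta\;\E_j[\text{number of $H$-rounds}]-2m .
\end{equation}

Restarting a learner shows that $\Reg^\star_{C_1T}\le C_1\Reg_T^\star$ for every positive integer $C_1$. We may therefore work at horizon $C_1T$, with $F$ still computed at $T$. The constant $C_1\ge2$ is chosen last, and the other constants do not depend on it.

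\paragraph{Few policies: $N<z$.}
Take $\Delta=\Delta_0$ from \eqref{eq:small}, and put
\[
K=N-1,\qquad n=\lfloor C_1T/K\rfloor,\qquad
\Lambda=\min\{\Delta^3n,\ \Delta^2n/K\},\qquad m=\lceil\sqrt\Lambda/\Delta^2\rceil .
\]
Then $\Lambda\ge C_1\Lambda_0/2\ge1$. Divide time into $K$ segments of $n$ rounds, and leave the remaining rounds idle. Segment $j$ has context $\{j\}$. The alternative $\Prob_j$ differs from the null in two ways: it uses $H$ in segment $j$, and it idles forever after the $m$th probe in that segment.

Let $n_j$ count the probes in segment $j$, let $\cE_j=\{n_j<m\}$, and put $r=R\Delta/K$. By \eqref{eq:null}, some $j$ has $\E_0n_j\le Cr/\Delta^2$. For this $j$, Markov's inequality gives
\[
\Prob_0(\cE_j^c)\le Cr/\sqrt\Lambda .
\]
Under $\Prob_j$, the event $\cE_j$ implies that there are $n$ rounds of type $H$. So \eqref{eq:alt} gives
\[
\Prob_j(\cE_j)\le\frac{C(R+m)}{\Delta n}\le C\Bigl(\frac{rK}{\Delta^2n}+\frac{2\sqrt\Lambda}{\Delta^3n}\Bigr)\le\frac{C(r+2)}{\sqrt\Lambda}.
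\]
The event $\cE_j$ is determined by the learner's transcript stopped at the $m$th probe in segment $j$. By the chain rule and (d), the KL divergence of $\Prob_0$ from $\Prob_j$ on this transcript is at most $C\Delta^2\E_0n_j\le Cr$.

The Bretagnolle--Huber inequality \cite[Theorem 14.2]{lattimore2020} states that $P(\cE^c)+Q(\cE)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. It yields
\[
\tfrac12e^{-Cr}\le C(1+r)/\sqrt\Lambda ,
\]
and hence $r\ge(\log\Lambda-C)/C$. For large $C_1$ this gives $r\gtrsim\log(e\Lambda_0)$. Therefore $R\gtrsim(N/\Delta_0)\log(e\Lambda_0)=F$.

\paragraph{Many policies: $N\ge z$.}
Let $J=\min\{T,\log(eN/z)\}$, so that the target is $\sqrt{TJ}$. Put
\[
\tau=T/J\in[1,T],\qquad \Delta=\max\{\kappa,\tau^{-1/4}\},\qquad
K=\lceil\Delta\sqrt\tau/2\rceil,\qquad n=\lceil N/(4z)\rceil .
\]
Since $1\le\Delta\sqrt\tau\le z$, we have $K\le\Delta\sqrt\tau\le z$. If $n=1$, then $Kn\le\lceil N/2\rceil$. If $n>1$, then $n\le N/(2z)$ and $Kn\le N/2$. Either way, we can form $K$ disjoint groups of $n$ policies inside $[N-1]$. The other policies always decline.

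Each policy in a group holds an independent uniform color in $[b]$. In each round, the adversary draws a group and a color uniformly and independently. The approving policies are the members of that group with that color. After a probe, the colors of the drawn group are resampled.

For a policy $j$ in group $G$, the alternative $\Prob_j$ uses $B$ when another group is drawn. When $G$ is drawn, it uses $H$ if $j$ approves and $L$ otherwise. It idles forever after the $m$th probe in $G$, where $m=\lceil J/(C_2\Delta^2)\rceil$ and $C_2\ge1$ is fixed below. Note that $m\le1+J\sqrt\tau\le2\sqrt{TJ}$. Let $n_G$ count the probes in $G$, and let $\cE_G=\{n_G<m\}$. We claim that
\begin{equation}\label{eq:tv}
\Bigl|\Prob_0(\cE_G)-\frac1n\sum_{j\in G}\Prob_j(\cE_G)\Bigr|\le\frac14 .
\end{equation}

To prove this, consider the transcript of all drawn groups, colors, actions and observed reports. Stop it at the $m$th probe in $G$, before that probe's report. This transcript determines $\cE_G$. Let
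\[
\varphi=\frac{dP_H/dP_B-1}{b-1},\qquad \chi=\E_{P_B}\varphi^2\le C\Delta^2,
\]
and note that $\E_{P_B}\varphi=0$. By (c), a probe in $G$ with drawn color $\omega$ and report $Z$ multiplies the likelihood ratio $d\Prob_j/d\Prob_0$ by
\[
1+\xi_j(\omega)\varphi(Z),\qquad\text{where }\xi_j(\omega)=b\,\1\{j\text{ has color }\omega\}-1 .
\]
Nothing else changes this ratio. Let $\Gamma_{k,j}$ be its value after $k$ reports from $G$, frozen if fewer occur, and let $\bar\Gamma_k=\frac1n\sum_{j\in G}\Gamma_{k,j}$.

Under $\Prob_0$, each new report has law $P_B$ independently of everything before it. Since $|\xi_j|\le b$, we get $\E_0\Gamma_{k,j}^2\le(1+\chi b^2)^k$. The learner can influence which color it probes, so we bound that color's contribution by the sum over all colors:
\[
\E_0\bar\Gamma_{k+1}^2-\E_0\bar\Gamma_k^2
\le\chi\sum_{\omega\in[b]}\E_0\Bigl(\frac1n\sum_{j\in G}\Gamma_{k,j}\,\xi_j(\omega)\Bigr)^2
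\le\frac{\chi b^2}{n}(1+\chi b^2)^k .
\]
Here the colors are those drawn after the $k$th report (the initial colors if $k=0$, and dummy fresh colors if that report never occurs). They are independent of the $\Gamma_{k,j}$. For fixed $\omega$, the $\xi_j(\omega)$ are independent with mean zero and variance $b-1$, which gives the second inequality. Summing over $0\le k\le m-2$,
\[
\E_0(\bar\Gamma_{m-1}-1)^2\le\frac{(1+\chi b^2)^{m-1}-1}{n}\le\frac{e^{CJ/C_2}-1}{n}.
\]
Since $\log(1+n/4)\gtrsim\log(eN/z)\ge J$, a large constant $C_2$ makes this at most $1/4$. The total variation distance is $\frac12\E_0|\bar\Gamma_{m-1}-1|\le1/4$, which proves \eqref{eq:tv}.

If $\E_0n_G\ge m/4$ for every group, then \eqref{eq:null} gives $R\gtrsim\Delta Km\gtrsim J\sqrt\tau=\sqrt{TJ}$. Otherwise some group has $\Prob_0(\cE_G)\ge3/4$. By \eqref{eq:tv}, some $j\in G$ then has $\Prob_j(\cE_G)\ge1/2$. On $\cE_G$ no round is idle, and under $\Prob_j$ each round that is not idle has type $H$ with conditional probability $1/(Kb)$. So \eqref{eq:alt} gives
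\[
R\ge\frac{\bar c\Delta}2\cdot\frac{C_1T}{2Kb}-2m\ge\Bigl(\frac{\bar c\,C_1}{4b}-4\Bigr)\sqrt{TJ}.
\]
Taking $C_1$ large completes the proof. \qed

\subsection{An operational corollary}

\begin{corollary}[Critical prices in closed form]\label{cor:closed}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textbf{Visible censorship.} Let $\FN=\FP=1$. Suppose the report is either the true outcome or a blank, and that for each outcome the probability of a blank may be anywhere in $[\gamma_-,\gamma_+]\subset[0,1)$. Then
\[
c_\sA=c_\sD=\frac{1-\gamma_+}{2(1-\gamma_-)} .
\]
\item \textbf{Chargeback flags.} Suppose the report is a single flag, raised with probability anywhere in $[a_y,b_y]$ given $y$, where $b_0<a_1$. Then
\[
c_\sA=\FN\,\frac{\bigl(\mu a_1+(1-\mu)a_0-b_0\bigr)_+}{b_1-b_0},\qquad
c_\sD=\FP\,\frac{\bigl(a_1-\mu b_1-(1-\mu)b_0\bigr)_+}{a_1-a_0}.
\]
\end{enumerate}
\end{corollary}

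\begin{proof}
For (i), let $\rho=(1-\gamma_+)/(1-\gamma_-)$. A fraud rate $\theta$ can be confused with $1/2$ exactly when $2\theta$ and $2(1-\theta)$ both lie in $[\rho,1/\rho]$. Since $2-\rho\le1/\rho$, this means $\theta\in[\rho/2,1-\rho/2]$.

For (ii), a fraud rate $\theta$ produces exactly the flag probabilities in $[a_0+\theta(a_1-a_0),\ b_0+\theta(b_1-b_0)]$. This interval meets the one for $\mu$ exactly when
\[
\frac{\mu a_1+(1-\mu)a_0-b_0}{b_1-b_0}\le\theta\le\frac{\mu b_1+(1-\mu)b_0-a_0}{a_1-a_0}.
\]
In both parts, minimize $\FN\theta$ and $\FP(1-\theta)$ over the permitted $\theta\in[0,1]$.
\end{proof}

Both kinds of transition occur. In (i) with $\gamma_-<\gamma_+$, the regret at the critical price grows as $T^{1/3}$. In (ii), take $\FN=1$, $\FP=1/4$, $a_0=b_0=0$ and $[a_1,b_1]=[0.8,1]$. Then $c_\sA=0.16$ and $c_\sD=0.1875$, so regret is logarithmic at $c=0.16$ and linear at every higher price.

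\section{Issuer Heterogeneity}
\label{sec:hetero}

Suppose there are $M$ issuers. Each has its own reporting model, error costs and price, satisfying Assumption~\ref{as:price}, and hence its own $\beta_i$ and $\kappa_i$. The sequence of issuers is fixed and known, and each receives at least $\alpha_0T$ transactions for some $\alpha_0>0$. The $N$ policies are shared across the network.

\begin{proposition}[The hardest issuer sets the rate]\label{prop:hetero}
Theorem~\ref{thm:main} holds for the network with $\beta=\max_i\beta_i$ and $\kappa=\min_i\kappa_i$. The constants now depend on all the issuers' reporting models and error costs, and on $\alpha_0$.
\end{proposition}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:round} for the current issuer in each round. Since $h$ increases with $\kappa$, the lemma's conclusion holds with the network values of $\kappa$ and $\beta$. The rest of the proof is unchanged.

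For the lower bound, take $d=0$ and make the rounds of all issuers except $i$ idle. This leaves the game of issuer $i$ at a horizon of at least $\alpha_0T$. By restarting and padding with idle rounds, its value is at least $\lceil1/\alpha_0\rceil^{-1}$ times its value at horizon $T$. Apply Theorem~\ref{thm:main} to an issuer maximizing $\beta_i$ and to one minimizing $\kappa_i$.
\end{proof}

\section{Implications}
\label{sec:implications}

\subsection{Implication 1: Uncertainty in reporting decides learnability}

In Corollary~\ref{cor:closed}(i), a known censorship rate of $99\%$ leaves $c^\star=1/2$ and changes only the constants. An unknown rate between $50\%$ and $60\%$ gives $c^\star=0.4$. Average impairment rates therefore cannot determine whether regret is sublinear.

\subsection{Implication 2: An unmeasured improvement can hurt}

In the second example, a challenge priced at $0.3$ gives logarithmic regret. Now suppose censorship falls as low as $20\%$ on some transactions, and the learner cannot tell which. The critical price drops to $0.25$, and the minimax regret becomes linear.

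\subsection{Implication 3: A cheaper challenge can substitute for better reports}

When $c^\star>0$, lowering the price below it removes the $\sqrt T$ floor for any fixed class of approve/decline policies, with all four impairments still present. In the other direction, shrinking the class cannot compensate for a price above $c^\star$, because the linear lower bound needs only two policies.

\section{Discussion}

\subsection{Scope of the theorem}

The benchmark policies do not challenge, whereas those of \cite{dhama2026} may. Under uncertain reporting, some such restriction is needed. In Corollary~\ref{cor:closed}(i) with $\gamma_-<\gamma_+$ and $0<c<1/2$, the fraud rates $c-\epsilon$ and $c+\epsilon$ are confusable for small $\epsilon$. Approving is uniquely optimal at the first and challenging at the second. Regret against the three constant policies is therefore linear.

The term $\beta^2T$ is forced by i.i.d.\ environments, so the threshold $c^\star$ is the same for stochastic, oblivious and adaptive adversaries. The lower bounds of order $F$ use an adversary that reacts to past actions. We do not know whether the critical exponent $1/3$ also holds against oblivious adversaries.

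We assume that challenged transactions produce reports, since the model of \cite{dhama2026} attaches counterfactual censorship to declines. The learner must also know the sets $\cQ_y$. We have not determined how the constants depend on these sets or on the dispute window.

\section{Conclusion}
\label{sec:conclusion}

A network with uncertain reporting can match the best approve/decline policy exactly when a challenge costs at most $c^\star$. For a fixed class, the regret is logarithmic below that price and linear above it. At the price itself, it grows as $T^{1/3}$ if the constraint on declines is binding, and as $\log T$ otherwise. The price can be computed from the error costs and the range of possible reporting behavior, without any model of how fraud is generated.

\appendix

\section{Appendix: Remaining Proofs}

\subsection{Proof of Lemma~\ref{lem:stable}}

Each summand of $\Psi$ has derivative $\int_{w_i}^1du/g(u)$, which tends to infinity as $w_i\to0$. So all coordinates of the maximizer $w$ are positive, and $S+\nabla\Psi(w)/\eta$ is a constant vector. By Taylor's formula, every probability vector $w'$ satisfies
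\[
\langle w',S+v\rangle+\frac{\Psi(w')}\eta-\Phi(S)-\langle w,v\rangle=\sum_i\phi_i(w_i'),
\qquad
\phi_i(x):=(x-w_i)v_i-\frac1\eta\int_{w_i}^x\frac{x-u}{g(u)}\,du .
\]
Each $\phi_i$ is concave on $[0,\infty)$. On $[0,2w_i]$ we have $g\le8g(w_i)$, and so on that interval
\[
\phi_i(x)\le(x-w_i)v_i-\frac{(x-w_i)^2}{16\eta\,g(w_i)}\le4\eta\,g(w_i)v_i^2 .
\]
Also $\phi_i'(2w_i)\le v_i-w_i/(8\eta g(w_i))\le0$. By concavity the bound extends to $x\ge2w_i$. Sum over $i$ and maximize over $w'$. \qed

\subsection{Proof of Lemma~\ref{lem:tune}}

Suppose $N<z$ and $\kappa^3T>N$. Take $\nu=N/(\kappa T)\le\kappa^2$, and let $a=\min\{\kappa,1/N\}$. The part of $I(\nu)$ over $[0,a]$ is at most
\[
\int_0^a\frac{N\,du}{\kappa u+\nu}=\frac N\kappa\log\Bigl(1+\frac{\kappa a}\nu\Bigr)=\frac N\kappa\log(1+\Lambda_0).
\]
On $[a,1]$ the integrand is at most $\min\{N,1/\kappa\}/u^2$, so that part is at most $\min\{N,1/\kappa\}/a=N/\kappa$. Finally, $\nu T=N/\kappa$.

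Suppose $N<z$ and $\kappa^3T\le N$. Take $\nu=(N/T)^{2/3}\le1$. Then $\nu T=F$ and
\[
I(\nu)\le\int_0^\infty\frac{N\,du}{u^2+\nu}=\frac{\pi N}{2\sqrt\nu}=\frac\pi2F .
\]

Suppose $N\ge z$. Take $\nu=F/T\le1$. The part of $I(\nu)$ over $[0,1/z]$ is at most $\log(eN/z)/\nu=F$. The remaining part is at most
\[
\int_{1/z}^\infty\frac{du}{\kappa u^2+u^3}.
\]
If $z=\kappa\sqrt T$, this is at most $z/\kappa=\sqrt T$. If $z=T^{1/4}$, it is at most $z^2/2\le\sqrt T$. In both cases it is at most $F$. \qed

\begin{thebibliography}{99}

\bibitem{audibert2009}
J.-Y. Audibert and S.~Bubeck.
\newblock Minimax policies for adversarial and stochastic bandits.
\newblock In \emph{Conference on Learning Theory}, 2009.

\bibitem{bendavid2009}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
\newblock Agnostic online learning.
\newblock In \emph{Conference on Learning Theory}, 2009.

\bibitem{bousquet2021}
O.~Bousquet and N.~Zhivotovskiy.
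\newblock Fast classification rates without standard margin assumptions.
\newblock \emph{Information and Inference}, 10(4), 2021.

\bibitem{chase2025}
Z.~Chase, S.~Ito, and I.~Mehalel.
\newblock A tight lower bound for non-stochastic multi-armed bandits with expert advice.
\newblock arXiv:2511.00257, 2025.

\bibitem{chow1970}
C.~K. Chow.
\newblock On optimum recognition error and reject tradeoff.
\newblock \emph{IEEE Transactions on Information Theory}, 16(1):41--46, 1970.

\bibitem{cortes2018}
C.~Cortes, G.~DeSalvo, C.~Gentile, M.~Mohri, and S.~Yang.
\newblock Online learning with abstention.
\newblock In \emph{International Conference on Machine Learning}, 2018.

\bibitem{dhama2026}
G.~Dhama.
\newblock The fundamental limits of fraud detection in card payment networks.
\newblock arXiv preprint, May 2026.

\bibitem{gangrade2021}
A.~Gangrade, A.~Kag, A.~Cutkosky, and V.~Saligrama.
\newblock Online selective classification with limited feedback.
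\newblock arXiv:2110.14243, 2021.

\bibitem{helmbold2000}
D.~P. Helmbold, N.~Littlestone, and P.~M. Long.
\newblock Apple tasting.
\newblock \emph{Information and Computation}, 161(2):85--139, 2000.

\bibitem{ito2024}
S.~Ito.
\newblock On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{kwon2017}
J.~Kwon and V.~Perchet.
\newblock Online learning and Blackwell approachability with partial monitoring: Optimal convergence rates.
\newblock In \emph{Artificial Intelligence and Statistics}, 2017.

\bibitem{lai1985}
T.~L. Lai and H.~Robbins.
\newblock Asymptotically efficient adaptive allocation rules.
\newblock \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\newblock \emph{Bandit Algorithms}.
\newblock Cambridge University Press, 2020.

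\bibitem{manski2003}
C.~F. Manski.
\newblock \emph{Partial Identification of Probability Distributions}.
\newblock Springer, 2003.

\bibitem{montasser2026}
O.~Montasser.
\newblock Agnostic online learning with reliable abstention.
\newblock arXiv:2611.37947, 2026.

\bibitem{neu2020}
G.~Neu and N.~Zhivotovskiy.
\newblock Fast rates for online prediction with abstention.
\newblock In \emph{Conference on Learning Theory}, 2020. arXiv:2001.10623.

\bibitem{perchet2011}
V.~Perchet.
\newblock Approachability of convex sets in games with partial monitoring.
\newblock \emph{Journal of Optimization Theory and Applications}, 149, 2011. arXiv:1102.4439.

\bibitem{raman2024}
V.~Raman, U.~Subedi, A.~Raman, and A.~Tewari.
\newblock Apple tasting: Combinatorial dimensions and minimax rates.
\newblock In \emph{Conference on Learning Theory}, 2024. arXiv:2310.19064.

\bibitem{resler2019}
A.~Resler and Y.~Mansour.
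\newblock Adversarial online learning with noise.
\newblock In \emph{International Conference on Machine Learning}, 2019. arXiv:1810.09346.

\bibitem{rustichini1999}
A.~Rustichini.
\newblock Minimizing regret: The general case.
\newblock \emph{Games and Economic Behavior}, 29:224--243, 1999.

\bibitem{weinberger2002}
M.~J. Weinberger and E.~Ordentlich.
\newblock On delayed prediction of individual sequences.
\newblock \emph{IEEE Transactions on Information Theory}, 48(7):1959--1976, 2002.

\bibitem{wu2023}
C.~Wu, A.~Grama, and W.~Szpankowski.
\newblock Robust online classification: From estimation to denoising.
\newblock arXiv:2309.01698, 2023.

\end{thebibliography}
\end{document}
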